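\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,tikz}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Cb}{\mathbb C}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Af}{\mathfrak A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}

\begin{document}

\title[A von Neumann--H\"older inequality for tensor networks]
{A von Neumann--H\"older inequality for tensor networks, and planarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For matrices, von Neumann's inequality leads to a bound on the trace of a product by the Schatten norms of
the factors. We prove the same bound, with constant one, for the contraction of any tensor network on a
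2-connected graph. The exponents $p_v\ge 2$ satisfy $\sum_v 1/p_v=1$, and each tensor is measured by the
largest Schatten norm of its matricizations. For simple 3-connected graphs and $2<p_v<\infty$, we find all
cases of equality. Up to unitary changes of bases, they are weighted direct sums of matrix multiplication
tensors if the graph is planar, and diagonal tensors if it is not. It follows that the largest connected
unitary invariant of a tensor in a given degree is a power sum of singular values.
\end{abstract}

\maketitle

\section{Introduction}
Our aim is to bound the contraction of a whole network of tensors by singular values, and to find the
networks for which the bound is attained. For two matrices of the same size, von Neumann's inequality
\cite{vN} reads
\[
|\langle X,Y\rangle| \le \langle \sigma(X),\sigma(Y)\rangle ,
\]
where $\sigma$ is the decreasing vector of singular values. Its version for several factors gives H\"older's
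inequality for the Schatten norms $\|X\|_p=\|\sigma(X)\|_p$,
\begin{equation}\label{matrix}
|\tr(X_1\cdots X_m)|\le \|X_1\|_{p_1}\cdots\|X_m\|_{p_m},\qquad \frac1{p_1}+\cdots+\frac1{p_m}=1 .
\end{equation}
Chr\'etien and Wei \cite{CW} applied von Neumann's inequality in each mode of two tensors, using the higher
order singular values of \cite{DDV}. They showed that equality in all modes makes the two tensors block
diagonal, with proportional blocks.

Matrices can only be contracted along a cycle, whereas tensors can be contracted along any graph. Such a
contraction is in general not the trace of a product of matricizations. One can turn it into one by
tensoring the factors with identity matrices, but (\ref{matrix}) then loses powers of the dimensions. This
loss does not affect operator norms, a fact that Mingo and Speicher \cite{MS} exploited. For diagonal unit
tensors at the vertices of a 2-edge-connected graph and $N\times N$ matrices $T_e$ on its edges, they
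bound the contraction by $N\prod_e\|T_e\|_\infty$, and they find the best power of $N$ for every graph.

Theorem \ref{main} extends (\ref{matrix}), for exponents at least $2$ and with no loss, to arbitrary tensors
on an arbitrary 2-connected graph. It also settles the equality case when the graph is simple and
3-connected and the exponents lie in $(2,\infty)$. Proportional blocks appear as in \cite{CW}, but now the
blocks themselves are determined: they are matrix multiplication tensors, and they have size one unless
the graph is planar. Corollary \ref{inv} applies this to the polynomial unitary invariants of one tensor,
known in entanglement theory as multi-invariants \cite{AGP}. For tensors of order three, it shows that
equality for one invariant of degree six characterizes the unitarily diagonalizable tensors. Equality for
one invariant of degree eight characterizes the weighted direct sums of square matrix multiplication
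tensors. Our sharp results concern Schatten norms. We obtain the finer bound by a sum of products of
singular values only for cubic 3-connected graphs, and only up to a factor (Proposition \ref{termwise}).

Both families of extremal tensors are known in other roles. Orthogonally decomposable tensors are related
to associativity in \cite{BDHR}. Sums of matrix multiplication tensors, possibly rectangular and with
weighted bonds, are the sums of triangle states of \cite{ZSSMZ}. That a network of matrix multiplication
tensors computes an Euler characteristic is classical in lattice field theory \cite{FHK}. Our dichotomy also
has a discrete forerunner in Krsti\'c's theory of quadratic quasigroup equations \cite{Kr,KZ}, where cubic
graphs give rise to groups and nonplanarity makes these groups abelian. In the proofs, the idea of
sweeping through the network in a suitable order comes from \cite{LEC,MS}. The use of operator algebras to
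analyse commuting projections follows \cite{BV,HJPW}.

\section{Main facts about tensor networks}
All tensors are complex, so real tensors are included. Graphs are finite and have no loops. They may have
parallel edges unless they are called simple. A $k$-connected graph has more than $k$ vertices and stays
connected when fewer than $k$ vertices are removed.

\subsection{Basic notations and operations}
A tensor $\Xc$ with a finite set of modes is an element of $\bigotimes_e H_e$, with one space
$H_e=\Cb^{n_e}$ for each mode $e$. Its Euclidean norm is $\|\Xc\|_2$. For a set $A$ of modes, let
$H_A=\bigotimes_{e\in A}H_e$. If $x\in\End H_A$, then $x\Xc$ is the result of applying $x$ to the modes
in $A$. The \emph{matricization} $\Xc_{(A)}$ has its rows indexed by the modes in $A$ and its columns by
those in the complement $A^c$. We put
\[
\rho_A=\rho_A(\Xc)=\Xc_{(A)}\Xc_{(A)}^*,\qquad \|\Xc\|_{p,A}=\|\Xc_{(A)}\|_p=\|\Xc\|_{p,A^c}.
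\]
Thus $\langle \Xc,x\Xc\rangle=\tr(x\rho_A)$, and $\rho_A$ is a partial trace of $\rho_B$ if $A\subset B$.
We call $A$ \emph{flat} for $\Xc$ if $\rho_A$ is an orthogonal projection. In that case $A^c$ is also flat,
and both projections have rank $\|\Xc\|_2^2$.

We write $\Xc\circ\Yc$ for the bilinear contraction of two tensors over all their common modes. The direct
sum $\Xc\oplus\Yc$ is the block diagonal tensor with blocks $\Xc$ and $\Yc$.

We use H\"older's inequality $\|XY\|_r\le\|X\|_p\|Y\|_q$ for $1/r=1/p+1/q$, and two more standard properties
of Schatten norms; see \cite{Si}. First, let $1<p<\infty$, with conjugate exponent $p'$, and let
$\|X\|_p=1$. Then the $p$-norm is differentiable at $X$. Its gradient $(XX^*)^{p/2-1}X$ is the only matrix
$Y$ with $\|Y\|_{p'}\le1$ and $\langle Y,X\rangle=1$. Second, let $Z(z)$ be a matrix valued entire function,
bounded on $0\le\operatorname{Re}z\le1$. The three lines theorem gives, for $2<r<\infty$,
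\begin{equation}\label{lines}
\|Z(2/r)\|_r^r\le \sup_{y\in\mathbb R}\|Z(iy)\|_\infty^{r-2}\ \sup_{y\in\mathbb R}\|Z(1+iy)\|_2^{2}.
\end{equation}
Powers of a positive semidefinite matrix are always taken to be zero on its kernel.

\subsection{Networks}
Let $G=(V,E)$ be a 2-connected graph with $m\ge3$ vertices. A \emph{network} on $G$ consists of a space
$H_e$ for each edge and a tensor $\Xc_v$ for each vertex. The modes of $\Xc_v$ are the edges at $v$. For
$S\subset V$, let $\Xc_S$ be the contraction of the tensors $\Xc_v$, $v\in S$. Its modes are the edges
leaving $S$. The value of the network is the number
\[
\Tr_G(\Xc_v)_{v\in V}=\Xc_V=\sum_{(i_e)_{e\in E}}\ \prod_{v\in V}(\Xc_v)_{(i_e)_{e\ni v}} .
\]
A \emph{gauge transformation} applies, on each edge, a unitary matrix at one end and its complex conjugate
at the other end. It changes neither the value nor any singular value.

\subsubsection{Sides and splits}
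A set $S\subset V$ is a \emph{side} if $S$ and $V\setminus S$ are nonempty and induce connected subgraphs.
Every single vertex is a side. A \emph{tripartition} is a partition $(S,T,U)$ of $V$ into three sides, or
equivalently into three connected and pairwise adjacent sets. In this situation the set $E(S,T)$ of edges
between $S$ and $T$ is called a \emph{split} of $S$. Its complement $E(S,U)$ is a split of $S$ as well.

Every side $S$ with $|S|\le m-2$ has a split. Indeed, $S$ has two distinct neighbours, and removing a
suitable edge from a spanning tree of $V\setminus S$ separates them. The next lemma is a form of the
$st$-numbering of \cite{LEC}.

\begin{lemm}\label{order}
The vertices of any side $S$ can be ordered so that every nonempty initial segment is a side.
\end{lemm}
\begin{proof}
Start with any vertex, and suppose that a side $T\subsetneq S$ has been reached. For $v\in S\setminus T$
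adjacent to $T$, let $K(v)$ be the component of $G-T-v$ containing $V\setminus S$. Choose $v$ with $K(v)$ as
large as possible. Suppose that $G-T-v$ has another component. Since $G-v$ is connected, this component
contains a vertex $v'$ adjacent to $T$. Since $G-T$ is connected, so is $K(v)\cup\{v\}$. Hence
$K(v')\supset K(v)\cup\{v\}$, a contradiction. Therefore $T\cup\{v\}$ is a side.
\end{proof}

\begin{lemm}\label{route}
Let $(S,T,U)$ and $(S\cup T,U_1,U_2)$ be tripartitions. After exchanging $U_1$ and $U_2$ if necessary,
$E(S,U_1)$ is a split of $S$ and $E(T,U_2)$ is a split of $T$.
\end{lemm}
\begin{proof}
Each of $S,T$ is adjacent to one of $U_1,U_2$, and conversely. So we may assume that $S$ is adjacent to
$U_1$ and $T$ to $U_2$. Then $(S,U_1,T\cup U_2)$ and $(T,U_2,S\cup U_1)$ are tripartitions.
\end{proof}

\subsubsection{The norms}
For a side $S$ with $|S|\le m-2$, and in particular for a vertex, we define
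\[
\|\Xc_S\|_{[p]}=\max\{\|\Xc_S\|_{p,A}:\ A\text{ is a split of }S\}.
\]
This is at most the largest Schatten $p$-norm of a matricization with $A$ and $A^c$ nonempty. If $G$ is a
cycle, then $\|\Xc_v\|_{[p]}$ is the Schatten norm of the matrix $\Xc_v$. If $G$ is simple and 3-connected,
then each single edge is a split of both of its ends. If it is also cubic, then
$\|\Xc_v\|_{[p]}=\max_{d=1,2,3}\|\sigma^{(d)}(\Xc_v)\|_p$, where $\sigma^{(d)}$ is the mode-$d$ spectrum
used in \cite{CW,DDV}.

\subsubsection{Peripheral cycles}\label{periph}
Let $G$ be simple and 3-connected. A cycle is \emph{peripheral} if it has no chord and the removal of its
vertices leaves a connected graph. Tutte \cite{Tu} proved that
\begin{itemize}
\item every edge lies on two peripheral cycles that share only this edge and its ends;
\item every cycle is a sum, modulo $2$, of peripheral cycles.
\end{itemize}
Call two distinct edges at a vertex $u$ \emph{partners} if they lie on a common peripheral cycle $\Gamma$.
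They then form a split of $u$, because $(\{u\},V(\Gamma)\setminus\{u\},V\setminus V(\Gamma))$ is a
tripartition.

By the first property, each edge at $u$ has at least two partners at $u$. By the second, the partner
relation defines a connected graph on the edges at $u$. Otherwise, let $A$ be one of its components. Every
peripheral cycle, and hence every cycle, would contain an even number of edges of $A$. But $G-u$ is
connected, so some cycle enters $u$ through $A$ and leaves it through an edge outside $A$.

\subsubsection{Matrix multiplication networks}
Suppose in addition that $G$ is planar. By Whitney's theorem \cite[Chapter 4]{Di}, its faces do not depend on
the embedding in the sphere. Fix $k\ge1$ and let $H_e=\Cb^k\otimes\Cb^k$, with one factor for each of the two
faces along $e$. At a vertex $v$ of degree $D$, each of the $D$ incident faces has a factor in two
consecutive edges. Let $\Mc_v^{(k)}$ be $k^{1-D/2}$ times the tensor product of the $D$ identity matrices
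that join these pairs of factors; see Figure \ref{fig}. With the factors suitably ordered,
\begin{equation}\label{mamu}
\Mc_v^{(k)}=k^{1-D/2}\sum_{i_1,\ldots,i_D=1}^k e_{i_1i_2}\otimes e_{i_2i_3}\otimes\cdots\otimes e_{i_Di_1},
\qquad e_{ij}=e_i\otimes e_j .
\end{equation}
Up to normalization, this is the multilinear form $\tr(Y_1\cdots Y_D)$ on $k\times k$ matrices. For $k=1$ it
is the tensor with the single entry $1$, and we use $\Mc_v^{(1)}$ in this sense on nonplanar graphs too.

\section{Main Result}
\subsection{The main theorem}

\begin{theo}\label{main}
Let $(\Xc_v)_{v\in V}$ be a network on a 2-connected graph $G$, and let $p_v\in[2,\infty]$ satisfy
$\sum_v1/p_v=1$. Then
\begin{equation}\label{ineq}
\big|\Tr_G(\Xc_v)_{v\in V}\big|\le\prod_{v\in V}\|\Xc_v\|_{[p_v]} .
\end{equation}
Assume moreover that $G$ is simple and 3-connected, that $2<p_v<\infty$ for all $v$, and that no $\Xc_v$
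is zero. Then equality holds in (\ref{ineq}) if and only if, after a gauge transformation and up to padding
with zeros,
\begin{equation}\label{form}
\Xc_v=\gamma_v\bigoplus_{l=1}^L t_l^{1/p_v}\,\Mc_v^{(k_l)}\qquad\text{for all }v\in V,
\end{equation}
where $\gamma_v\in\Cb\setminus\{0\}$, $t_1,\ldots,t_L>0$, and
\begin{itemize}
\item if $G$ is planar, $k_1,\ldots,k_L$ are arbitrary positive integers;
\item if $G$ is not planar, $k_1=\cdots=k_L=1$, so that all the tensors are diagonal.
\end{itemize}
\end{theo}

\begin{figure}
\begin{center}
\begin{tikzpicture}[scale=1.1]
\foreach \a in {0,120,240}{
\begin{scope}[rotate=\a]
\draw[thick] (0,0)--(90:2)--(210:2);
\fill (90:2) circle (2pt);
\draw[dashed,rounded corners=3pt] (-0.14,0.08)--(-0.14,1.48)--(-1.35,-0.62)--cycle;
\end{scope}}
\fill (0,0) circle (2pt);
\draw[dashed,rounded corners=6pt] (90:2.35)--(210:2.35)--(330:2.35)--cycle;
\end{tikzpicture}
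\end{center}
\caption{The matrix multiplication network on $K_4$. Each dashed curve carries one index in
$\{1,\ldots,k\}$.}\label{fig}
\end{figure}

Diagonal unit tensors give equality in (\ref{ineq}) on every 2-connected graph, so the constant is sharp. The
following examples explain the hypotheses.
\begin{itemize}
\item \emph{Cut vertices must be excluded.} Take two triangles with a common vertex and all $p_v=5$. Put
identity matrices $I_n$ around the first triangle and the scalar $1$ around the second. The value is $n$. The
product of the norms is $n^{1/2+2/5}$, even if all matricizations are allowed.
\item \emph{The single-mode spectra do not suffice in higher degree.} The cuboctahedron has twelve
vertices, and its eight triangles partition its edges. At each vertex put $n^{-1/2}I_n\otimes I_n$, joining
the edges of the same triangle. All single-mode singular values equal $1$, so they would give the bound $n$.
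The value is $n^{8-6}=n^2$.
\item \emph{Rigidity needs 3-connectedness.} Let $\Zc$ be any tensor of order $D\ge3$ with $\rho_e=I_n$ in
every mode. On $K_{2,D}$, put $\Zc$ and $\overline\Zc$ at the two vertices of degree $D$, and $I_n$ at the
others. Both sides of (\ref{ineq}) equal $n$. Weighted direct sums of such networks give pairs with
proportional blocks, as in \cite{CW}.
\end{itemize}

\subsection{Proof of the main theorem}

\subsubsection{The inequality: two tensors}
The key point is that one contraction can be controlled by two matricizations of each tensor. These involve
disjoint sets of modes, so the corresponding operators commute.

\begin{lemm}\label{merge}
Let the modes of $\Xc$ be $A_1\sqcup B_1\sqcup C$ and those of $\Yc$ be $A_2\sqcup B_2\sqcup C$, where $C$ is
the set of common modes and $A_1,B_2,C$ are nonempty. Let $2<p,q<\infty$ satisfy $1/r=1/p+1/q\le1/2$, and put
$\theta=(1-2/r)/(1-2/p)$. If $\|\Yc\|_{q,B_2}\le1$ and $\|\Yc\|_{q,C}\le1$, then
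\begin{equation}\label{mergeineq}
\|\Xc\circ\Yc\|_{r,A_1\cup A_2}\le\|\Xc\|_{p,A_1}^{\theta}\|\Xc\|_{p,C}^{1-\theta}.
\end{equation}
If moreover $r>2$ and the three norms in (\ref{mergeineq}) equal $1$, then
\begin{equation}\label{mergeeq}
\rho_{A_1}(\Xc)^{p/2-1}\Xc=\rho_C(\Xc)^{p/2-1}\Xc .
\end{equation}
\end{lemm}
\begin{proof}
For $r=2$ this is the matrix H\"older inequality, since the $2$-norm does not depend on the matricization.
Let $r>2$. Put $P=\rho_{A_1}(\Xc)$, $Q=\rho_{B_2}(\Yc)$ and
\[
\Xc(z)=P^{(rz-2)/4}\Xc,\qquad \Yc(z)=Q^{(rz-2)/4}\Yc,\qquad Z(z)=\big(\Xc(z)\circ\Yc(z)\big)_{(A_1\cup A_2)}.
\]
Then $Z(2/r)$ is the matrix to be estimated. Up to the order of the tensor factors,
\[
Z(z)=\big(\Xc(z)_{(A_1)}\otimes I_{A_2}\big)\big(I_{B_1}\otimes \Yc(z)_{(B_2)}^{T}\big).
\]
On the line $\operatorname{Re}z=0$ both factors are partial isometries, so $\|Z(iy)\|_\infty\le1$. Imaginary
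powers of $P$ and $Q$ are partial isometries acting on modes that are not contracted, so
$\|Z(1+iy)\|_2\le\|Z(1)\|_2$. By (\ref{lines}) and the matrix H\"older inequality,
\begin{equation}\label{m1}
\|\Xc\circ\Yc\|_{r,A_1\cup A_2}^r\le\|\Xc(1)\circ\Yc(1)\|_2^2\le\|\Xc(1)\|_{2p/r,C}^2\,\|\Yc(1)\|_{2q/r,C}^2 .
\end{equation}

Let $\lambda=(r-2)/(p-2)\in(0,1)$. The exponent conjugate to $p/r$ is $p/(p-r)$, and
$(1-\lambda)p/(p-r)=p/(p-2)$. By duality, there is $W\ge0$ on $H_C$ with $\|W\|_{p/(p-2)}=1$ and
$\|\rho_C(\Xc(1))\|_{p/r}=\tr\big(W^{1-\lambda}\rho_C(\Xc(1))\big)$. The operators $P$ and $W$ act on
disjoint sets of modes. The scalar H\"older inequality in a common eigenbasis gives
\begin{align}
\|\Xc(1)\|_{2p/r,C}^2&=\big\langle\Xc,(P^{p/2-1})^{\lambda}W^{1-\lambda}\Xc\big\rangle\nonumber\\
&\le\langle\Xc,P^{p/2-1}\Xc\rangle^{\lambda}\langle\Xc,W\Xc\rangle^{1-\lambda}
\le\|\Xc\|_{p,A_1}^{p\lambda}\|\Xc\|_{p,C}^{2(1-\lambda)} .\label{m2}
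\end{align}
In the last step we used $\tr(W\rho_C)\le\|\rho_C\|_{p/2}$. The same estimate for $\Yc$ gives
$\|\Yc(1)\|_{2q/r,C}\le1$. Since $p\lambda=r\theta$ and $2(1-\lambda)=r(1-\theta)$, we obtain
(\ref{mergeineq}).

If the three norms equal $1$, then (\ref{m1}) forces equality twice in (\ref{m2}). The second equality says
that $\tr(W\rho_C)=1$, whence $W=\rho_C^{p/2-1}$. The first one is an equality in the scalar H\"older
inequality for two functions of integral $1$, whence $P^{p/2-1}\Xc=W\Xc$.
\end{proof}

\subsubsection{The inequality: the whole network}
\begin{prop}\label{side}
Let $S$ be a side with $|S|\le m-2$, and let $p_v\in[2,\infty]$, $v\in S$, satisfy
$1/r=\sum_{v\in S}1/p_v\le1/2$. Then $\|\Xc_S\|_{[r]}\le\prod_{v\in S}\|\Xc_v\|_{[p_v]}$.
\end{prop}
\begin{proof}
By continuity we may assume that all $p_v$ are finite, and by homogeneity that all $\|\Xc_v\|_{[p_v]}=1$. We
use induction on $|S|$, the case $|S|=1$ being trivial. By Lemma \ref{order}, $S=S_0\sqcup\{v\}$ for some
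side $S_0$. Let $(S,U_1,U_2)$ be a tripartition. By Lemma \ref{route}, we may assume that $A_1=E(S_0,U_1)$ is
a split of $S_0$ and that $B_2=E(\{v\},U_2)$ is a split of $v$. The set $C=E(S_0,\{v\})$ is a split of both.
Lemma \ref{merge}, applied to $\Xc_{S_0}$ and $\Xc_v$, gives $\|\Xc_S\|_{r,E(S,U_1)}\le1$.
\end{proof}

We now prove (\ref{ineq}). Write $w(S)=\sum_{v\in S}1/p_v$. Since $m\ge3$, we may assume by continuity that
$2<p_v<\infty$ for all $v$. Lemma \ref{order}, applied to the complement of a vertex, orders $V$ so that all
proper nonempty initial segments are sides. Let $S$ be the longest initial segment with $w(S)\le1/2$, let $v$
be the next vertex, and let $T$ be the rest. Then $w(T)<1/2$, and $S,T$ are nonempty because each vertex has
weight less than $1/2$. Hence $(S,\{v\},T)$ is a tripartition. The value of the network is the trace of a
product of three matrices, namely the matricizations of $\Xc_S$, $\Xc_v$ and $\Xc_T$ along the corresponding
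splits. Now (\ref{matrix}) and Proposition \ref{side} give (\ref{ineq}).

From here to the end of the proof, $G$ is simple and 3-connected and $2<p_v<\infty$.

\subsubsection{The ``if'' part}
A nonempty proper set $A$ of edges at $v$ cuts $j\ge2$ of the identity matrices in $\Mc_v^{(k)}$, and $j=2$
if $A$ is a single edge. The matricization has $k^j$ nonzero singular values, all equal to $k^{1-j/2}$. So
\begin{equation}\label{mnorm}
\|\Mc_v^{(k)}\|_{p,A}^p\le k^2\quad\text{for }p\ge2,\quad\text{with equality if }|A|=1 .
\end{equation}
For the network (\ref{form}), this gives $\|\Xc_v\|_{[p_v]}=|\gamma_v|(\sum_lt_lk_l^2)^{1/p_v}$. If $G$ is
planar with $F$ faces, then the network $(\Mc_v^{(k)})_v$ has value $k^{m-|E|}k^F=k^2$ by Euler's formula.
For $k=1$ the value is $1$ on any graph. As $G$ is connected, values add over direct sums. The value of
(\ref{form}) is therefore $(\prod_v\gamma_v)\sum_lt_lk_l^2$, and equality holds in (\ref{ineq}).

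\subsubsection{The ``only if'' part: first step}
Suppose that equality holds. After multiplying the tensors by scalars, we have $\|\Xc_v\|_{[p_v]}=1$ for all
$v$ and $\Xc_V=1$. We claim that for every side $S$ with $1/p:=w(S)<1/2$ and every split $C$ of $S$,
\begin{equation}\label{env}
\|\Xc_{V\setminus S}\|_{p',C}\le1\qquad\text{and}\qquad
\overline{\Xc_{V\setminus S}}=\rho_C(\Xc_S)^{p/2-1}\Xc_S .
\end{equation}
We know that $\Xc_S\circ\Xc_{V\setminus S}=1$, and that $\|\Xc_S\|_{p,C}\le1$ by Proposition \ref{side}. So
the two statements in (\ref{env}) are equivalent, and they are not affected if $C$ is replaced by its
complement. We may thus assume that $C=E(S,T)$ for a tripartition $(S,T,U)$ with $w(T)\le w(U)$. We argue by
downward induction on $|S|$.

If $w(U)\le1/2$, then Proposition \ref{side} applies to both $T$ and $U$. The matricization of
$\Xc_{T\cup U}$ along $C$ is the product of matricizations of $\Xc_T$ and $\Xc_U$ along splits, and the matrix
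H\"older inequality gives the first statement.

Otherwise $1/r:=w(S\cup T)<1/2$ and $|U|\ge2$. Choose a tripartition $(S\cup T,U_1,U_2)$, labelled as in
Lemma \ref{route}, and put $R=E(S\cup T,U_1)$ and $A_1=E(S,U_1)$. The induction hypothesis for $S\cup T$ gives
$\|\Xc_U\|_{r',R}\le1$. By Lemma \ref{merge} and Proposition \ref{side}, every tensor $\Zc$ of the same size
as $\Xc_S$ satisfies
\[
\operatorname{Re}(\Zc\circ\Xc_{V\setminus S})\le\|\Zc\circ\Xc_T\|_{r,R}
\le\|\Zc\|_{p,A_1}^\theta\|\Zc\|_{p,C}^{1-\theta},
\]
where $0<\theta<1$. At $\Zc=\Xc_S$ the left side is $1$ and the last two norms are at most $1$. So all three
norms equal $1$, and the left and right sides have the same gradient at this point:
\[
\overline{\Xc_{V\setminus S}}=\theta\,\rho_{A_1}^{p/2-1}\Xc_S+(1-\theta)\,\rho_C^{p/2-1}\Xc_S .
\]
Together with (\ref{mergeeq}), this proves (\ref{env}).

\subsubsection{The ``only if'' part: second step}
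Call a network \emph{flat of size $n$} if all its edge spaces have dimension $n$, if $\rho_e(\Xc_v)=I$ for
every edge $e$ at every vertex $v$, if every split of $v$ is flat for $\Xc_v$, and if its value is $n$. We
decompose our network into flat ones.

Let $e=uv$ and $\tau_{u,e}=\rho_e(\Xc_u)^{p_u/2}$. Cut the edge $e$, and contract all the other edges. This
gives a matrix whose row index sits at $u$ and whose column index sits at $v$. By (\ref{env}) for $S=\{u\}$
and $C=\{e\}$, this matrix is $\tau_{u,e}$. By (\ref{env}) for $S=\{v\}$, it is $\tau_{v,e}^T$. After a gauge
transformation, we may therefore assume that $\tau_{u,e}=\tau_{v,e}=:\tau_e$ is diagonal. Let $P_e(t)$ be its
spectral projection for the eigenvalue $t>0$.

Let $A$ be a split of $u$ and let $e\notin A$ be an edge at $u$. By (\ref{env}),
$\rho_A^{p_u/2-1}\Xc_u=\rho_e^{p_u/2-1}\Xc_u$. The two operators commute, so $\Xc_u$ only has components in
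joint eigenspaces on which $\rho_A$ and $\rho_e$ agree. Taking single edges for $A$, we see that
\[
\Xc_u^t:=t^{-1/p_u}P_e(t)\Xc_u
\]
does not depend on the edge $e$ at $u$. Hence $\Xc_u=\bigoplus_t t^{1/p_u}\Xc_u^t$ up to padding with zeros,
and $\rho_e(\Xc_u^t)=P_e(t)$. The rank of $P_e(t)$ equals $\|\Xc_u^t\|_2^2$, so it is the same number $n_t$
for all edges of $G$. For any split $A$, the relation $\rho_A\Xc_u=\rho_e\Xc_u$ now reads
$\rho_A(\Xc_u^t)\Xc_u^t=\Xc_u^t$, which means that $A$ is flat for $\Xc_u^t$. Finally, inserting $P_e(t)$ on
one edge gives
\[
t\,\Tr_G(\Xc_v^t)_{v\in V}=\tr(P_e(t)\tau_e)=t\,n_t .
\]
Thus $(\Xc_v^t)_v$ is flat of size $n_t$.

It remains to show that a flat network is gauge equivalent to $(\bigoplus_l\Mc_v^{(k_l)})_v$, with all
$k_l=1$ if $G$ is not planar. From now on, $(\Xc_v)_v$ denotes a flat network of size $n\ge1$. We first note
that
\begin{equation}\label{flat}
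\text{for every tripartition $(S,T,U)$, the set $E(S,T)$ is flat for $\Xc_S$.}
\end{equation}
Indeed, $n=\tr(M_SM_TM_U)$, where the three factors are matricizations of $\Xc_S,\Xc_T,\Xc_U$. Apply
Proposition \ref{side}, first with all exponents infinite, and then with one exponent equal to $2$ and the
others infinite. Each factor has operator norm at most $1$ and Euclidean norm at most $\sqrt n$. So
$P=M_S^*M_S$ and $Q=M_TM_T^*$ lie between $0$ and $I$ and have trace at most $n$, while
$\tr(PQ)=\|M_SM_T\|_2^2\ge n$ by the Cauchy--Schwarz inequality. This forces $P(I-Q)=0=Q(I-P)$. Hence $P=Q$
is a projection.

\subsubsection{The ``only if'' part: third step}
This step concerns a single tensor $\Zc$ with a mode $a$ such that $\rho_a=I$. Note that
$\|x\Zc\|_2=\|x\|_2$ for $x\in\End H_a$. For a set $B$ of other modes, let
\[
\Af(a,B)=\{x\in\End H_a:\ x\Zc=y\Zc\text{ for some }y\in\End H_B\}
\]
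be the set of operators that can be moved from $a$ to $B$. The commutant of a subset $\Af$ of $\End H_a$ is
denoted by $\Af'$. We need two observations.
\begin{itemize}
\item[(i)] If $B_1$ and $B_2$ are disjoint, then $\Af(a,B_1)$ and $\Af(a,B_2)$ commute. Indeed, if
$x_i\Zc=y_i\Zc$ for $i=1,2$, then $x_1x_2\Zc=y_2y_1\Zc=y_1y_2\Zc=x_2x_1\Zc$.
\item[(ii)] If $B$ is flat, then $\Af(a,B)$ consists of the $x$ that commute with $\Pi=\rho_{B^c}$. In
particular it is a unital $*$-algebra. Indeed, $x\in\Af(a,B)$ means that $x$ preserves the range of
$\Zc_{(B^c)}$, that is, $(I-\Pi)x\Pi=0$. Moreover, since $\rho_a=I$,
\[
\|(I-\Pi)x\Pi\|_2^2=\tr_{H_a}(x^*x)-\|\Pi x\Pi\|_2^2=\|\Pi x(I-\Pi)\|_2^2 .
\]
\end{itemize}

\begin{lemm}\label{four}
Let $\Zc$ have four modes $a,b,c,d$, with $\rho_a=I_n$. Assume that the sets $b$, $c$, $d$, $ab$ and $ac$ are
flat. Then
\[
\Af(a,cd)=\Af(a,c),\qquad \Af(a,c)'=\Af(a,b),\qquad \dim\Af(a,b)=\dim\Af(a,c)=n .
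\]
\end{lemm}
\begin{proof}
Restricting to ranges, we may assume that $\rho_b=\rho_c=\rho_d=I_n$. View $P=\rho_{ab}$ and $Q=\rho_{ac}$
as projections on $H_{abc}$. Both fix $\Zc$, so both dominate the projection $R=\rho_{abc}$, which has rank
$n$. Also $\tr(PQ)=\tr\rho_a^2=n$. Hence $\|(P-R)(Q-R)\|_2^2=\tr(PQ)-\tr R=0$, and $PQ=R$. The set $bd$ is
flat, so the same argument applies with $b$ as the shared mode. We obtain
\begin{equation}\label{markov}
\rho_{ab}\rho_{ac}=\rho_{abc}=\rho_{ac}\rho_{ab},\qquad \rho_{ab}\rho_{bd}=\rho_{abd}.
\end{equation}

If $x\in\Af(a,cd)$, then $x$ commutes with $\rho_{ab}$ by (ii). It also commutes with $\rho_{bd}$, which
acts on other modes, and hence with $\rho_{abd}$. So $x\in\Af(a,c)$ by (ii). This proves
$\Af(a,cd)=\Af(a,c)$. Exchanging $b$ and $c$ gives $\Af(a,bd)=\Af(a,b)$.

Write $\rho_{ab}$ as a block matrix with respect to a basis of $H_b$, and let $N_b\subset\End H_a$ be the span
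of its blocks. Define $N_c$ from $\rho_{ac}$ in the same way. By (ii) and the previous paragraph,
$N_b'=\Af(a,c)$ and $N_c'=\Af(a,b)$. By (\ref{markov}), $N_b$ and $N_c$ commute, so $N_b\subset\Af(a,b)$ and
$N_c\subset\Af(a,c)$. Therefore $\Af(a,c)'\subset N_c'=\Af(a,b)$, and (i) gives the reverse inclusion.

Let $(x_j)$ be an orthonormal basis of $\Af(a,b)$ for the scalar product $\tr(x^*y)$. Since
$N_b\subset\Af(a,b)$, we have $\rho_{ab}=\sum_jx_j\otimes y_j$, where $y_j$ is the partial trace of
$x_j^*\rho_{ab}$ over $a$. Choose $y\in\End H_b$ with $x_j^*\Zc=y\Zc$. Then $y_j=y\rho_b=y$, and
$\|y\|_2=\|y\Zc\|_2=\|x_j^*\Zc\|_2=1$. Thus $\dim\Af(a,b)=\|\rho_{ab}\|_2^2=n$. The same holds for $\Af(a,c)$.
\end{proof}

\subsubsection{The ``only if'' part: fourth step}
Write $\Af_u$ for the algebras attached to the tensor $\Xc_u$. Let $f,e,\tilde f$ be consecutive edges of a
peripheral cycle $\Gamma$, where $e=uv$, the edge $f$ is at $u$, and $\tilde f$ is at $v$. We view
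$\Zc=\Xc_u\circ\Xc_v$ as a tensor with four modes: $a=f$, $c=\tilde f$, the group $b$ of the remaining edges
at $u$, and the group $d$ of the remaining edges at $v$.

Since $\rho_e(\Xc_v)=I$, the tensor $\Zc$ arises from $\Xc_u$ by an isometry $H_e\to H_{cd}$. Likewise it
arises from $\Xc_v$ by an isometry $H_e\to H_{ab}$. The sets $a,b,ab$ are splits of $u$, and $c,d$ are splits
of $v$. So they are all flat for $\Zc$, and $\rho_a=I_n$. The set $ac$ is flat by (\ref{flat}), applied to
the tripartition $(\{u,v\},V(\Gamma)\setminus\{u,v\},V\setminus V(\Gamma))$. Lemma \ref{four} thus applies,
and the first isometry shows that $\Af_u(f,e)=\Af(a,cd)$. We draw two conclusions.

First, $\Af_u(f,e)$ and its commutant both have dimension $n$. This holds for every ordered pair of partners
at every vertex. By (i) and a comparison of dimensions,
\begin{equation}\label{comm}
\Af_u(e,g)=\Af_u(e,f)'\quad\text{for any two distinct partners $f,g$ of $e$ at $u$.}
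\end{equation}

Second, let $x\in\Af_u(e,f)$, say $x\Xc_u=y\Xc_u$. Then $y\in\Af_u(f,e)=\Af(a,c)$, so $y\Zc=\tilde y\Zc$ for
some $\tilde y\in\End H_{\tilde f}$. Consequently
\[
\Xc_u\circ(x^T\Xc_v)=(x\Xc_u)\circ\Xc_v=y\Zc=\Xc_u\circ(\tilde y\Xc_v).
\]
Contraction with $\Xc_u$ along $e$ is injective, so $x^T\Xc_v=\tilde y\Xc_v$. Comparing dimensions again, we
get
\begin{equation}\label{match}
\Af_u(e,f)^T=\Af_v(e,\tilde f).
\end{equation}

\subsubsection{The ``only if'' part: fifth step}
We now determine the tensor at a vertex $u$. By (\ref{comm}), the center of $\Af_u(e,f)$ is the same for all
partners $f$ of $e$. Denote it by $\mathfrak Z_u(e)$. The relation $x\Xc_u=\pi(x)\Xc_u$ defines a linear
bijection $\pi:\Af_u(e,f)\to\Af_u(f,e)$ that reverses products. It maps the minimal projections of
$\mathfrak Z_u(e)$ onto those of $\mathfrak Z_u(f)$. The partner graph is connected by Section \ref{periph}.
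So the family of tensors $z\Xc_u$, where $z$ runs through the minimal projections of $\mathfrak Z_u(e)$, does
not depend on $e$. We call these tensors the \emph{blocks} at $u$. The tensor $\Xc_u$ is their direct sum. A
block $\Bc$ has the same dimension $\nu=\|\Bc\|_2^2$ in every mode, and $\rho_e(\Bc)=I_\nu$.

If $\nu=1$, then $\Bc$ is a scalar of modulus one. Suppose that $\nu>1$. If an edge $e$ had three partners at
$u$, then (\ref{comm}) would give $\Af_u(e,f)=\Af_u(e,f)'$, and the minimal projections of this algebra
would have rank one. Hence every edge has exactly two partners, and the partner graph is a cycle. We call its
edges $\{e,f\}$ the \emph{corners} at $u$.

Let $f,g$ be the partners of $e$, and write $\Bc=z\Xc_u$ with $z\in\mathfrak Z_u(e)$. By (\ref{comm}) and the
structure of finite dimensional $*$-algebras, the range of $z$ is a tensor product $K_{ef}\otimes K_{eg}$ of
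Hilbert spaces, with
\[
z\Af_u(e,f)=\End K_{ef}\otimes I,\qquad z\Af_u(e,g)=I\otimes\End K_{eg}.
\]
The map $\pi$ restricts to an anti-isomorphism $\End K_{ef}\to\End K_{fe}$. So these two spaces have the same
dimension $k_{ef}$, and $\pi(x)=(\omega_{ef}^{-1}x\,\omega_{ef})^T$ for an invertible matrix $\omega_{ef}$.
The vectors of $K_{ef}\otimes K_{fe}$ on which $x$ and $\pi(x)$ agree for all $x$ are the multiples of
$\omega_{ef}$. Therefore $\Bc$ is a multiple of the tensor product of the $\omega_{ef}$ over all corners.
Since $\rho_e(\Bc)=I$, each $\omega_{ef}$ is a multiple of a unitary matrix.

We have $k_{ef}k_{eg}=\nu$. Let $h\ne e$ be the other partner of $f$. The split $\{e,f\}$ is flat, so the
corresponding matricization of $\Bc$ has rank $\nu$. This rank is also $k_{eg}k_{fh}$, whence
$k_{fh}=k_{ef}$. All corners thus have the same dimension $k$. We conclude that $\nu=k^2$ and
\begin{equation}\label{block}
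\Bc=k^{1-\deg(u)/2}\bigotimes_{\text{corners }\{e,f\}}\omega_{ef},\qquad
\omega_{ef}\text{ unitary of size }k .
\end{equation}

\subsubsection{The ``only if'' part: sixth step}
For $e=uv$, (\ref{match}) gives $\mathfrak Z_u(e)^T=\mathfrak Z_v(e)$. This matches the blocks at $u$
bijectively with the blocks at $v$. Matched blocks have the same dimension, and the contraction of two
unmatched blocks along $e$ is zero. Call $(\Bc_v)_{v\in V}$ a \emph{system} if it consists of one block at
each vertex and these blocks are matched along all edges. The value $n$ of the network is the sum of the
values of the systems. A system is determined by any one of its blocks, so the dimensions $\nu$ of the systems
add up to at most $n$.

A system with $\nu=1$ has a value of modulus $1$. Consider a system with $\nu=k^2>1$. By (\ref{comm}) and
(\ref{match}), the two algebras at one end of an edge are the transposes of the two algebras at the other
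end. After a gauge transformation, each edge space of the system is therefore $\Cb^k\otimes\Cb^k$, and
(\ref{block}) holds at both ends for this factorization. Each of the two factors joins a corner at one end
to a corner at the other end. In this way the corners and the factors form closed walks in $G$, say $F$ of
them.

Glue a disc to $G$ along each walk. Every edge is covered twice, and the corners at every vertex form a
single cycle. So the result is a closed connected surface, with Euler characteristic $\chi=m-|E|+F\le2$. By
(\ref{block}),
\begin{equation}\label{euler}
\big|\Tr_G(\Bc_v)_{v\in V}\big|=k^{m-|E|}\prod_{j=1}^F|\tr W_j|\le k^{\chi}\le k^2=\nu ,
\end{equation}
where the unitary matrix $W_j$ is the product of the corner matrices, or of their transposes, along the $j$th
walk.

Since the values add up to $n$, every block belongs to a system and every system has value exactly $\nu$. If
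$k>1$, then both inequalities in (\ref{euler}) are equalities. The surface is then a sphere, so $G$ is planar
and the walks are its faces. Moreover each $W_j$ is a scalar matrix. Change the bases of the factors along
each face so that all its corner matrices but one become the identity. The last one is then scalar.

In all cases we arrive at $\Bc_v=\zeta_v\Mc_v^{(k)}$ with $|\zeta_v|=1$, and $\prod_v\zeta_v=1$ because the
value is $k^2$. Scalar gauge transformations along a spanning tree turn all $\zeta_v$ into $1$. Different
systems occupy orthogonal subspaces of each $H_e$, so the transformations found for them combine into one
gauge transformation. In view of the second step, this proves (\ref{form}) and Theorem \ref{main}. \qed

\subsection{Two consequences}

\subsubsection{The invariants of one tensor}
Let $\Xc\in\Cb^{n_1\times\cdots\times n_D}$ with $D\ge2$. A \emph{$D$-coloured graph} is a connected
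bipartite graph whose edges are coloured by $1,\ldots,D$ so that each vertex meets each colour exactly once.
Put $\Xc$ on one vertex class and $\overline\Xc$ on the other, and use the edges of colour $d$ for the $d$th
mode. The value $\Tr_G(\Xc)$ does not change under unitary changes of bases in the $D$ modes. It is
classical that these \emph{connected invariants} generate all polynomials in $\Xc,\overline\Xc$ with this
property.

\begin{coro}\label{inv}
For every even $m\ge4$,
\begin{equation}\label{maxinv}
\max_G|\Tr_G(\Xc)|=\max_{\emptyset\ne A\subsetneq\{1,\ldots,D\}}\ \sum_i\sigma_i(\Xc_{(A)})^m ,
\end{equation}
where $G$ runs through the $D$-coloured graphs with $m$ vertices. A given simple 3-connected $G$ attains the
maximum if and only if, after unitary changes of bases and up to padding with zeros,
\begin{itemize}
\item $\Xc$ is diagonal, or
\item $D=3$, the graph $G$ has exactly $m/2+2$ two-coloured cycles, and $\Xc$ is a direct sum of multiples of
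square matrix multiplication tensors.
\end{itemize}
\end{coro}
\begin{proof}
Any two edges at a vertex lie on a common two-coloured cycle, so $G$ is 2-connected. Theorem \ref{main} with
all $p_v=m$ bounds the left side of (\ref{maxinv}) by the right side. Conversely, arrange $m$ vertices in a
circle and join neighbours alternately by the colours in $A$ and in $A^c$. This graph has the value
$\tr\rho_A^{m/2}$.

Let $G$ be simple and 3-connected, so that $D\ge3$. Diagonal tensors clearly attain the maximum. If
$\Xc\ne0$ attains it, then equality holds in (\ref{ineq}). So $\Xc$ is unitarily equivalent to a direct sum
$\bigoplus_l s_l\Mc^{(k_l)}$ of tensors of the form (\ref{mamu}), with $s_l>0$.

If $D\ge4$, then $G$ is simple and bipartite with more than $2m-4$ edges. It is not planar, and all $k_l=1$.
If $D=3$, then for any such direct sum the indices in (\ref{mamu}) run along the two-coloured cycles. If there
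are $F$ of these, then $\Tr_G(\Xc)=\sum_ls_l^mk_l^{F-m/2}$. By (\ref{mnorm}), the right side of
(\ref{maxinv}) is $\sum_ls_l^mk_l^2$. The two agree exactly when $F=m/2+2$ or all $k_l=1$.
\end{proof}

For $D=3$, the right side of (\ref{maxinv}) is $\max_d\|\sigma^{(d)}(\Xc)\|_m^m$. The graph $K_{3,3}$ has
$m=6$ and three two-coloured cycles, so it attains this bound exactly for the unitarily diagonalizable
tensors. The cube, coloured by the directions of its edges, has $m=8$ and six two-coloured cycles. It attains
the bound exactly for the direct sums of multiples of square matrix multiplication tensors, up to unitary
equivalence.

\subsubsection{Products of singular values}
\begin{prop}\label{termwise}
Let $G$ be simple, cubic and 3-connected, with $m$ vertices. For a network on $G$, put
$s_i(v)=\max_{d=1,2,3}\sigma_i^{(d)}(\Xc_v)$, the spectra being continued by zeros. Then
\[
\big|\Tr_G(\Xc_v)_{v\in V}\big|\le 3m\sum_{i\ge1}\ \prod_{v\in V}s_i(v).
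\]
\end{prop}
\begin{proof}
Fix the left singular vectors of each of the three matricizations of each $\Xc_v$. In round $i=1,2,\ldots$,
go through the $3m$ pairs $(v,d)$, and project the $i$th singular vector, if there is one, out of the $d$th
mode of the current tensor at $v$. After finitely many rounds the network is zero.

Throughout round $i$, the current tensor at each vertex $u$ has $[\infty]$-norm at most $s_i(u)$. The step
$(v,d)$ subtracts from the tensor at $v$ a tensor whose mode-$d$ matricization has rank at most one and norm
at most $s_i(v)$. The mode $d$ is a split $E(\{v\},T)$ for some tripartition $(\{v\},T,U)$. By Proposition
\ref{side} for $T$ and $U$, the corresponding matricization of the rest of the network has operator norm at
most $\prod_{u\ne v}s_i(u)$. So this step changes the value by at most $\prod_us_i(u)$.
\end{proof}

We do not know whether the factor $3m$ can be replaced by $1$.

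\begin{thebibliography}{99}

\bibitem{AGP} S. Akella, A. Gadde and J. Pandey, \emph{Multi-invariants in stabilizer states},
arXiv:2601.16258.

\bibitem{BDHR} A. Boralevi, J. Draisma, E. Horobe\c t and E. Robeva, \emph{Orthogonal and unitary tensor
decomposition from an algebraic perspective}, Israel J. Math. \textbf{222} (2017), 223--260.

\bibitem{BV} S. Bravyi and M. Vyalyi, \emph{Commutative version of the local Hamiltonian problem and common
eigenspace problem}, Quantum Inf. Comput. \textbf{5} (2005), 187--215.

\bibitem{CW} S. Chr\'etien and T. Wei, \emph{Von Neumann's inequality for tensors}, arXiv:1502.01616.

\bibitem{DDV} L. De Lathauwer, B. De Moor and J. Vandewalle, \emph{A multilinear singular value
decomposition}, SIAM J. Matrix Anal. Appl. \textbf{21} (2000), 1253--1278.

\bibitem{Di} R. Diestel, \emph{Graph theory}, 5th ed., Springer, 2017.

\bibitem{FHK} M. Fukuma, S. Hosono and H. Kawai, \emph{Lattice topological field theory in two dimensions},
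Comm. Math. Phys. \textbf{161} (1994), 157--175.

\bibitem{HJPW} P. Hayden, R. Jozsa, D. Petz and A. Winter, \emph{Structure of states which satisfy strong
subadditivity of quantum entropy with equality}, Comm. Math. Phys. \textbf{246} (2004), 359--374.

\bibitem{KZ} A. Krape\v z and D. \v Zivkovi\'c, \emph{Parastrophically equivalent quasigroup equations},
Publ. Inst. Math. (Beograd) (N.S.) \textbf{87(101)} (2010), 39--58.

\bibitem{Kr} S. Krsti\'c, \emph{Quadratic quasigroup identities} (in Serbian), Ph.D. thesis, University of
Belgrade, 1985.

\bibitem{LEC} A. Lempel, S. Even and I. Cederbaum, \emph{An algorithm for planarity testing of graphs},
Theory of Graphs (Rome, 1966), Gordon and Breach, 1967, 215--232.

\bibitem{MS} J. A. Mingo and R. Speicher, \emph{Sharp bounds for sums associated to graphs of matrices},
J. Funct. Anal. \textbf{262} (2012), 2272--2288.

\bibitem{vN} J. von Neumann, \emph{Some matrix-inequalities and metrization of matric-space}, Tomsk Univ.
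Rev. \textbf{1} (1937), 286--300.

\bibitem{Si} B. Simon, \emph{Trace ideals and their applications}, 2nd ed., Amer. Math. Soc., 2005.

\bibitem{Tu} W. T. Tutte, \emph{How to draw a graph}, Proc. London Math. Soc. (3) \textbf{13} (1963),
743--767.

\bibitem{ZSSMZ} Y. Zou, K. Siva, T. Soejima, R. S. K. Mong and M. P. Zaletel, \emph{Universal tripartite
entanglement in one-dimensional many-body systems}, Phys. Rev. Lett. \textbf{126} (2021), 120501.

\end{thebibliography}

\end{document}
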